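# Coherent Bayes Tests of Sharp Hypotheses: A Characterization for Lipschitz Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** A simultaneous test procedure is coherent if it never rejects a hypothesis while retaining one that implies it. We ask whether all closed hypotheses, including sharp ones, can be tested coherently by Bayes tests that have a prescribed level and are consistent. The priors may depend on the hypothesis and on the sample size, but neither priors nor losses may depend on the data. For a compact metric parameter space, we prove that this is possible in every identifiable model with Lipschitz log-likelihood if, and only if, a majorizing-measure complexity of the space grows sublinearly with the sample size. When the metric entropy is of order $\varepsilon^{-p}$, the condition is $p<1$. If either coherence or Bayesian optimality is dropped, no condition is needed. The same complexity, truncated at the diameter, determines up to constants the finite-sample separation needed in the worst Lipschitz model. For models on $\mathbb R^d$ with bounded likelihood, semiconvex log-likelihood and a uniform identifiability property, we construct such procedures with the optimal rate $n^{-1/2}$. For a normal mean in dimension at least two, union consonance cannot be added to them.

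**Keywords:** Bayes tests; coherence; majorizing measures; multiple hypothesis testing; sharp hypotheses

## 1. Introduction

> Can a significance test be genuinely Bayesian?
>
> —C. A. B. Pereira, J. M. Stern and S. Wechsler, title of [1]

A report that retains "$\theta_1=\theta_2=0$" and rejects "$\theta_2=0$" is hard to defend. Gabriel [2] called a procedure *coherent* if it never produces such reports. Standard $p$-values [3] and Bayes factors [4] can both be incoherent.

Silva, Esteves, Fossaluza, Izbicki and Wechsler [5] asked how far logical consistency can be combined with Bayesian optimality. They characterized the losses that give coherent Bayes tests under every prior, and named continuous parameter spaces as an open issue. In such spaces their framework meets an obstacle. With a single prior and strict losses, every hypothesis of prior probability zero is rejected whatever the data. This excludes all but countably many point hypotheses.

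The available remedies each give something up. Jeffreys' tests [6] use a separate prior for each hypothesis and lose coherence. Tests based on regions, among them the full Bayesian significance test (FBST) [7], are coherent and can retain sharp hypotheses [8,9]. However, their representations as Bayes rules use losses that depend on the sample [10,11]. For interval nulls, Hansen and Rice [12] obtain coherence by controlling frequentist criteria other than the Type I error rate. We know of no earlier procedure for all closed hypotheses of a continuous model that is coherent, Bayesian in the ordinary sense, of prescribed level and consistent.

This work constructs such procedures and finds the limits of their existence. The main result, Theorem 4, characterizes the compact parameter spaces on which they exist for every identifiable Lipschitz model. Its negative half covers arbitrary hypothesis-dependent priors and losses.

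In Section 2, we define schemes of Bayes tests. In Section 3, we state the requirements and show that, for identifiable Lipschitz models on compact spaces, neither coherence nor optimality is an obstacle alone. In Section 4, we construct priors that are monotone in the hypothesis. In Section 5, we give the characterization, its finite-sample counterpart and the results for Euclidean models. Section 6 concludes. The proofs are in the Appendix.

## 2. Schemes of Bayes Tests

Let $(\Theta,\rho)$ be a metric space. A *model* is a family of strictly positive densities $p_\theta(x)$, continuous in $\theta$, with respect to a measure $\lambda$ on a sample space $\mathcal X$. The likelihood is $L_x(\theta)=p_\theta(x)$. We write $\mu(f)=\int f\,d\mu$. Throughout, $\alpha\in(0,1/2)$ is fixed, and $K$ denotes a positive universal constant whose value may change.

A *hypothesis* is a nonempty closed subset of $\Theta$. Power functions are continuous, so a test of level $\alpha$ for any set also has level $\alpha$ for its closure.

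**Definition 1.** (Testing scheme (TS) [5,8]) *A TS assigns to each hypothesis $A$ a measurable test $\varphi_A:\mathcal X\to\{0,1\}$. The value $1$ means rejecting $A$, and $0$ means retaining it.*

**Definition 2.** (Bayesian TS) *A TS is Bayesian if for each $A$ there is a nonzero finite signed measure $\mu_A$, nonnegative on $A$ and nonpositive on $A^c$, such that*
$$\mu_A(L_x)>0\Rightarrow\varphi_A(x)=0,\qquad \mu_A(L_x)<0\Rightarrow\varphi_A(x)=1 .$$

Every Bayes test for a proper prior and an integrable, strict, sample-independent loss has this form. One takes $\mu_A$ to be the prior multiplied by the loss of rejecting minus the loss of retaining. Conversely, a test of this form is Bayes for the 0–1 loss and the prior proportional to $|\mu_A|$.

The Bayes tests constructed below retain $A$ in case of a tie, which makes them admissible. Indeed, a test with no larger error probabilities is also Bayes, so it can differ essentially only by rejecting at ties. Since the densities are positive, this would increase the error on $A$.

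**Example 1.** (Jeffreys' tests) Let $X\sim N_2(\theta,I)$, $A=\{(0,0)\}$ and $B=\{\theta_2=0\}$. Give each null prior probability $1/2$ in its own test, and give all free coordinates independent $N(0,99)$ priors. The posterior odds of $A$ and $B$ are
$$100\,e^{-0.495|x|^2}\qquad\text{and}\qquad 10\,e^{-0.495x_2^2}.$$
At $x=(0,2.5)$, they are about $4.5$ and $0.45$. Thus $A$ is retained and $B$ is rejected, although $A\subseteq B$.

**Example 2.** (FBST) Let $X\sim N_d(\theta,I)$, with a flat prior. The FBST retains $A$ exactly when the distance from $x$ to $A$ is less than a fixed radius.

## 3. The Requirements

### 3.1. Coherence

**Definition 3.** (Coherence) *A TS is coherent if $A\subseteq B$ implies $\varphi_A(x)\ge\varphi_B(x)$ for all $x$.*

The scheme of Example 2 is coherent. It is also *union consonant*: it rejects $A\cup B$ whenever it rejects both $A$ and $B$.

### 3.2. Level

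**Definition 4.** (Level) *A TS has level $\alpha$ if $P_\theta(\varphi_A=1)\le\alpha$ whenever $\theta\in A$.*

This prevents the automatic rejection of sharp hypotheses. A coherent TS that rejects some true hypothesis also rejects $\{\theta\}$. Hence a coherent TS of level $\alpha$ has familywise error rate at most $\alpha$.

### 3.3. Power

We measure separation by the Bhattacharyya divergence,
$$D(\theta,\theta')=-\log\int\sqrt{p_\theta p_{\theta'}}\,d\lambda,\qquad D(\theta,A)=\inf_{\theta'\in A}D(\theta,\theta').$$
For $n$ independent observations, it is multiplied by $n$.

**Definition 5.** (Resolution and consistency) *A TS has resolution $t>0$ if $P_\theta(\varphi_A=1)\ge1-\alpha$ whenever $D(\theta,A)\ge t$. A sequence of schemes $\varphi^n$, based on $n$ i.i.d. observations, is consistent if $P_\theta(\varphi^n_A=1)\to1$ for every hypothesis $A$ and every $\theta\notin A$.*

The geometry of $\Theta$ is linked to the model as follows.

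**Definition 6.** (Lipschitz model) *Let $\mathcal L(\rho)$ be the set of positive functions $L$ with $|\log L(\theta)-\log L(\theta')|\le\rho(\theta,\theta')$ for all $\theta,\theta'$. A model is $\rho$-Lipschitz if $L_x\in\mathcal L(\rho)$ for every $x$.*

The model for $n$ i.i.d. observations is then $n\rho$-Lipschitz.

**Theorem 1.** *Let $\Theta$ be compact, and let the model be identifiable and $\rho$-Lipschitz. There is a consistent sequence of coherent schemes of level $\alpha$. There is also a consistent sequence of Bayesian schemes with familywise error rate at most $\alpha$.*

Any obstruction in these models must therefore come from requiring coherence and optimality together.

## 4. Priors That Are Monotone in the Hypothesis

In Example 1, the larger hypothesis is penalized for spreading its prior mass. To repair this, larger hypotheses must receive enough additional mass to compensate for its displacement.

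**Definition 7.** (Monotone family) *A monotone family for $(\Theta,\rho)$ assigns to each hypothesis $A$ a finite positive measure $W_A$ concentrated on $A$, with $W_{\{\theta\}}=\delta_\theta$ and*
$$A\subseteq B\ \Rightarrow\ W_A(L)\le W_B(L)\qquad\text{for all }L\in\mathcal L(\rho).$$

**Example 3.** (Intervals) On the line, the measures $W_{[a,b]}=\frac12(\delta_a+\delta_b+\mathrm{Leb}|_{[a,b]})$ are monotone among intervals. The derivatives of $W_{[a,b]}(L)$ in $b$ and $a$ are $\frac12(L'+L)(b)\ge0$ and $\frac12(L'-L)(a)\le0$.

For arbitrary closed sets, we need Talagrand's functional [13]. For a finite metric space $(S,d)$, it is
$$\gamma_2(S,d)=\inf\ \max_{a\in S}\ \sum_{k\ge0}2^{k/2}\operatorname{diam}\mathcal P_k(a).$$
The infimum is over successively finer partitions with $|\mathcal P_0|=1$ and $|\mathcal P_k|\le2^{2^k}$, and $\mathcal P_k(a)$ is the cell containing $a$.

**Definition 8.** (Complexity) *For compact $\Theta$, let*
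$$\Gamma(\Theta,\rho)=\sup_{S\subseteq\Theta\text{ finite}}\gamma_2\big(S,\sqrt{\rho\wedge1}\big)^2 .$$

Let $N(\varepsilon)$ be the least number of closed balls of radius $\varepsilon$ covering $\Theta$. The standard entropy bounds for $\gamma_2$ [13] give
$$\frac1K\sup_{0<\varepsilon\le1}\varepsilon\log N(\varepsilon)\ \le\ \Gamma(\Theta,\rho)\ \le\ K\left(\int_0^1\sqrt{\frac{\log N(\varepsilon)}{\varepsilon}}\,d\varepsilon\right)^2. \tag{1}$$
Clearly $\Gamma(\Theta,\rho/2)\le\Gamma(\Theta,\rho)\le2\Gamma(\Theta,\rho/2)$. Also,
$$\Gamma(U_1\cup\dots\cup U_m,\rho)\le K\Big(\log m+\max_i\Gamma(U_i,\rho)\Big). \tag{2}$$
To see this for $m\ge2$, make the pieces disjoint and keep the trivial partition up to the first level $k_0$ with $2^{2^{k_0}}\ge m$. At each level $k+1>k_0$, use the union of the level-$k$ partitions of the pieces.

**Theorem 2.** *Let $\Theta$ be compact, with $\Gamma=\Gamma(\Theta,\rho)<\infty$. There is a monotone family with $W_A(A)\le e^{K\Gamma}$ for every hypothesis $A$.*

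On a small finite set, the prior under $A$ is the law of the last point of $A$ to be visited by a suitable random walk. The logarithm of its weight is essentially proportional to the expected time needed to visit all of $A$.

The estimates for these walks rest on the cover-time theorem of Ding, Lee and Peres [14] and on Talagrand's theorem on ultrametric subsets [15,16]. Related ideas occur in online algorithms. Steiner points are used there to follow nested convex sets at bounded cost [17], and electrical networks are used in pursuit games [18]. Estimates of this kind serve here as tools; our contribution is the theorems about tests.

## 5. Putting the Requirements Together

Given a monotone family and a probability $\pi$ on $\Theta$, consider the scheme
$$\varphi_A(x)=\mathbb I\left(W_A(L_x)<\alpha\int_{A^c}L_x\,d\pi\right). \tag{3}$$
Each $\varphi_A$ is a test of Jeffreys' type. Its prior is proportional to $W_A+\pi|_{A^c}$, and a false rejection costs $1/\alpha$ times as much as a false retention.

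**Theorem 3.** *Let $\Theta$ be compact, with diameter $\Delta$ and complexity $\Gamma=\Gamma(\Theta,\rho)$.*

*(a) If $\Gamma<\infty$, there are a monotone family and a fully supported $\pi$ such that, in every $\rho$-Lipschitz model, the scheme (3) is Bayesian, coherent, of level $\alpha$ and of resolution*
$$K\Gamma+2+2\log(1/\alpha).$$

*(b) There is a $\rho$-Lipschitz model in which every resolution $t$ of every coherent Bayesian TS of level $\alpha$ satisfies*
$$t\ge\frac1K\min\{\Gamma,\Delta\}-2 .$$

Lipschitz models satisfy $D\le\rho/2$, so the scheme that never rejects has every resolution above $\Delta/2$. The best resolution in the worst Lipschitz model is therefore of order $\min\{\Gamma,\Delta\}$, up to an additive term depending on $\alpha$.

We now state the main result.

**Theorem 4.** *For a compact metric space $(\Theta,\rho)$, the following are equivalent.*

*(a) $\Gamma(\Theta,n\rho)=o(n)$ as $n\to\infty$.*

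*(b) Every identifiable $\rho$-Lipschitz model has a consistent sequence of coherent Bayesian schemes of level $\alpha$.*

*These statements hold if $\int_0^1\sqrt{\log N(\varepsilon)/\varepsilon}\,d\varepsilon<\infty$, and they imply $\varepsilon\log N(\varepsilon)\to0$. In particular, if $\log N(\varepsilon)\asymp\varepsilon^{-p}$ as $\varepsilon\to0$, they hold exactly when $p<1$.*

**Example 4.** (Contingency tables) For multinomial models with cell probabilities bounded away from zero, (1) gives $\Gamma(\Theta,n\rho)=O(\log n)$. Independence, symmetry, Hardy–Weinberg equilibrium and all other closed hypotheses can be tested together by coherent Bayes tests of level $\alpha$. A divergence of order $(\log n)/n$ per observation is detected.

**Example 5.** (Smooth densities) Let $\Theta$ be a closed Hölder ball of smoothness $s$ of densities on $[0,1]^k$, bounded below by a positive constant. The model is Lipschitz for a multiple of the uniform distance, and $\log N(\varepsilon)=O(\varepsilon^{-k/s})$ [19]. For $s>k$, Theorem 4 gives consistent, coherent Bayes tests of fit, of level $\alpha$, for all closed submodels.

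Normal models are not Lipschitz, and Example 4 loses a logarithm. Both limitations can be removed when the curvature of the log-likelihood is bounded on one side. The additional device is to thin the alternative's prior near the null.

**Theorem 5.** *Let $\Theta=\mathbb R^d$, and let each $L_x$ be bounded. Suppose that, for some $c_1,c_2>0$:*

*(i) $\theta\mapsto\log p_\theta(x)+c_1|\theta|^2/2$ is convex for every $x$;*

*(ii) $D(\theta,\theta')\ge c_2\log(1+|\theta-\theta'|^2)$ for all $\theta,\theta'$.*

*Then, for every $n>d/c_2$, there is a coherent Bayesian TS $\varphi^n$ of level $\alpha$ based on $n$ i.i.d. observations, with the following property. For each $\beta>0$ there is $R$, independent of $n$, $\theta$ and $A$, such that*
$$\operatorname{dist}(\theta,A)\ge R/\sqrt n\ \Rightarrow\ P_\theta(\varphi_A^n=1)\ge1-\beta .$$

The normal, logistic and Student location families satisfy these conditions. The rate cannot be improved by any tests. Indeed, (i) applied at the midpoint of $\theta$ and $\theta'$ gives $D(\theta,\theta')\le c_1|\theta-\theta'|^2/8$.

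Finally, the logical requirement in Theorem 5 cannot be strengthened to include union consonance.

**Theorem 6.** *Let $X\sim N_d(\theta,I)$, with $\Theta=\mathbb R^d$ and $d\ge2$. No coherent, union consonant Bayesian TS of level $\alpha$ has finite resolution.*

In particular, for $d\ge2$ the FBST of Example 2, calibrated at level $\alpha$, is not a Bayesian TS. The dependence of its loss on the sample [10] cannot be removed by letting a proper prior vary with the hypothesis.

## 6. Conclusions

Coherence, Bayesian optimality and frequentist error control can be combined for all closed hypotheses, sharp ones included. For identifiable Lipschitz models on a compact space, the obstruction to doing so consistently is geometric, and it is measured by $\Gamma$. In the Euclidean models of Theorem 5, the combination costs nothing in the rate of detection.

Three questions remain. First, the negative results exhibit one model on each space. They do not decide whether a given model, such as that of Example 5 with $s\le k$, admits these schemes. Second, our priors depend on the sample size, and we do not know whether this can be avoided. Third, the construction uses a compactness argument, and computable versions would be needed for applications.

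## Appendix

### A. Proof of Theorem 1

The following lemma combines the mixture likelihood-ratio bound used by Robbins [20] with a standard covering argument.

**Lemma 1.** *Let $\Theta$ be compact and the model $\rho$-Lipschitz. Cover $\Theta$ by $N=N(\delta)$ balls of radius $\delta$, and let $\pi$ be a fully supported probability with mass at least $1/(2N)$ at each center. Suppose that, for some $M\ge0$, the statistics $F_A$ satisfy*
$$\sup_AL_x\le F_A(x)\le e^M\sup_AL_x .$$
*Reject $A$ when $F_A(x)<\alpha\int_{A^c}L_x\,d\pi$. Then the familywise error rate is at most $\alpha$. Moreover, with $t=M+2\delta+2\log(N/\alpha)$,*
$$D(\theta,A)\ge t\ \Rightarrow\ P_\theta(A\text{ is retained})\le\alpha e^{t-D(\theta,A)} .$$

*Proof.* If a hypothesis containing $\theta$ is rejected, then $\pi(L_x)/L_x(\theta)>1/\alpha$. This ratio has mean one under $P_\theta$, so Markov's inequality gives the first claim.

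Let $D(\theta,A)\ge t$. Since $D\le\rho/2$, the set $A$ misses the ball of radius $\delta$ about $\theta$. That ball contains a center, so
$$\int_{A^c}L_x\,d\pi\ge e^{-\delta}L_x(\theta)/(2N).$$
Choose at most $N$ points $\theta_i\in A$ such that every point of $A$ is within $2\delta$ of one of them. If $A$ is retained, then for some $i$,
$$L_x(\theta_i)/L_x(\theta)\ge\alpha e^{-M-3\delta}/(2N).$$
Apply Markov's inequality to the square roots of these ratios. The probability of retention is at most
$$N\big(2Ne^{M+3\delta}/\alpha\big)^{1/2}e^{-D(\theta,A)}\le\alpha e^{t-D(\theta,A)}.\qquad\square$$

In an identifiable Lipschitz model, $D(\theta,\cdot)$ is continuous and positive away from $\theta$. Hence $D(\theta,A)>0$ for $\theta\notin A$. Lemma 1, applied to $n$ observations and the metric $n\rho$, therefore gives a consistent sequence whenever $t=o(n)$.

Choose $\varepsilon_n\to0$ so slowly that $\log N(\varepsilon_n)=o(n)$, and use radius $\delta=n\varepsilon_n$ in the metric $n\rho$. The choice $F_A=\sup_AL_x$ gives a coherent TS with $M=0$. The choice $F_A=e^{2\delta}\sum_iL_x(\theta_i)$, with $\theta_i\in A$ as above, gives a Bayesian TS with $M=2\delta+\log N(\varepsilon_n)$. In both cases $t=o(n)$. ∎

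### B. Proof of Theorem 2

Consider a connected electrical network on a finite set $S$, with conductances $c_{ab}$, total conductance $C=\sum_{a,b}c_{ab}$ and effective resistance $u$. Let $(Z_t)$ be its random walk, and put
$$\tau_b=\min\{t\ge0:Z_t=b\},\qquad H(a,b)=\frac{\mathbb E_a\tau_b}{C},\qquad T_A=\max_{b\in A}\frac{\tau_b}{C}.$$
We use four known facts.

**(F1)** $H$ satisfies the triangle inequality, $H(a,b)+H(b,a)=u(a,b)$, and
$$H(o,a)+H(a,b)+H(b,o)=H(o,b)+H(b,a)+H(a,o)$$
([21], Chapter 10). In particular, $0\le H\le u$, and $H(a,\cdot)$ is 1-Lipschitz for $u$.

**(F2)** $\max_o\mathbb E_oT_S$ is within universal factors of $\gamma_2(S,\sqrt u)^2$ ([14], Theorem 1.9).

**(F3)** Every finite ultrametric on $S$ is the effective resistance of a network on $S$. Indeed, it is the path metric on the leaves of a weighted tree, whose internal vertices can be removed by star–mesh transformations.

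**(F4)** Every finite metric space $(S_0,d)$ has a subset $S$ carrying an ultrametric $v\le d$ with $\gamma_2(S,v)\ge\gamma_2(S_0,d)/K$ ([15]; see [16], Section 1.1.1).

For a signed measure $\zeta$ of total mass zero, let $\|\zeta\|_W$ be the supremum of $\zeta(f)$ over functions that are 1-Lipschitz for $\rho\wedge1$. This is the Wasserstein norm.

**Lemma 2.** *Let $Q$ be compact, of diameter at most one, with $\Gamma(Q,\rho)<\infty$. For the nonempty closed $A\subseteq Q$, there are probabilities $q_A$ on $A$ and numbers $\Phi(A)\in[0,K\Gamma(Q,\rho)]$ such that*
$$A\subseteq B\ \Rightarrow\ \|q_B-q_A\|_W\le\Phi(B)-\Phi(A). \tag{4}$$

*Proof.* First consider the subsets of a finite $S\subseteq Q$ with at least two points. Take partitions that attain $\gamma_2(S,\sqrt\rho)$ within a factor of two. Let $u(a,b)$ be the $\rho$-diameter of the smallest cell containing $a$ and $b$. Then $u$ is an ultrametric, $u\ge\rho$, and each cell has the same diameter for $u$ as for $\rho$. Hence $\gamma_2(S,\sqrt u)^2\le4\Gamma(Q,\rho)$.

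Realize $u$ by a network and start the walk at some $o\in S$. Let $\xi_A$ be the point of $A$ with the largest hitting time, and let $q_A$ be its law. Put
$$\chi(a)=H(o,a)-H(a,o),\qquad\Phi(A)=\mathbb E\big[2T_A-\chi(\xi_A)\big].$$
By (F1), $u(a,b)=2H(a,b)-\chi(b)+\chi(a)$.

Let $A\subseteq B$, and condition on the walk up to the moment when it has visited all of $A$. Let $Y$ be the maximum of $H(\xi_A,b)$ over the points $b\in B$ still unvisited, with $Y=0$ if there are none. By the strong Markov property, the conditional mean of $T_B-T_A$ is at least $Y$. Also, $H(\xi_A,\xi_B)\le Y$ almost surely. Therefore $\mathbb EH(\xi_A,\xi_B)\le\mathbb E(T_B-T_A)$, and
$$\|q_B-q_A\|_W\le\mathbb E\,u(\xi_A,\xi_B)\le\Phi(B)-\Phi(A).$$
We have $\Phi(\{a\})=u(o,a)\ge0$. By (F2), $\Phi(S)\le3\max_a\mathbb E_aT_S\le K\Gamma(Q,\rho)$. This settles the finite case.

For each finite $F\subseteq Q$, the pair $(q_F,\Phi(F))$ ranges over a compact set. The constraints (4) are closed, and we have shown that any finitely many of them can be met. By Tychonoff's theorem, they can be met for all finite subsets of $Q$ at once.

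For closed $A$, put $\Phi(A)=\sup\Phi(F)$ over finite $F\subseteq A$. By (4), the net $(q_F)_{F\subseteq A}$ is Cauchy for $\|\cdot\|_W$, so it converges to a probability $q_A$ on $A$. For $A\subseteq B$, apply (4) to finite sets $F\subseteq A$ and $F\subseteq G\subseteq B$. Passing to the limit, first in $G$ and then in $F$, proves the lemma. $\square$

Cover $\Theta$ by $N(1/2)$ closed balls $Q_i$ of radius $1/2$. By (1), there are at most $e^{K\Gamma}$ of them. Apply Lemma 2 to each, and define
$$W_A=\sum_{i:\,A\cap Q_i\ne\emptyset}e^{3\Phi_i(A\cap Q_i)}\,q^i_{A\cap Q_i}.$$
Its mass is at most $e^{K\Gamma}$. A function $L\in\mathcal L(\rho)$ has Lipschitz constant at most $e\min_{Q_i}L$ on $Q_i$. Thus, for $A\subseteq B\subseteq Q_i$,
$$q^i_A(L)\le q^i_B(L)\big(1+e[\Phi_i(B)-\Phi_i(A)]\big)\le q^i_B(L)\,e^{3[\Phi_i(B)-\Phi_i(A)]}.$$
So each term of $W_A(L)$ is nondecreasing in $A$. Finally, $W_{\{\theta\}}$ is a multiple of $\delta_\theta$ by a factor of at least one. Replacing it by $\delta_\theta$ preserves monotonicity, since singletons are minimal. ∎

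### C. Proof of Theorem 3

For Part (a), take the family of Theorem 2. The scheme (3) is Bayesian, with $\mu_A=W_A-\alpha\pi|_{A^c}$. It is coherent because $\mu_A(L_x)$ is nondecreasing in $A$. Comparison with singletons gives $W_A(L_x)\ge\sup_AL_x$. Lemma 1 with $\delta=1$ and $M=K\Gamma$, together with (1), gives the level and the resolution.

The negative results rest on the next lemma. It says that coherent Bayes tests need a large change in the likelihood to pass from rejecting a complex set to retaining each of its points.

Call a model on a compact space $(\Theta,\sigma)$ *full* if there is a positive continuous function $z$ such that, for every $L\in\mathcal L(\sigma)$, some sample has likelihood proportional to $zL$. We say that this sample *represents* $L$.

**Lemma 3.** *Let $\varphi$ be a coherent Bayesian TS in a full model on $(\Theta,\sigma)$. Let a finite set $S\subseteq\Theta$ carry a network with effective resistance $u\le\sigma\wedge1$, and let $\emptyset\ne V\subseteq S$. Suppose that the samples $x_0,x_1$ represent $e^{g_0},e^{g_1}$, where $g_0,g_1$ are $\frac12$-Lipschitz for $\sigma$. If $V$ is rejected at $x_0$ and every singleton of $V$ is retained at $x_1$, then for every $o\in S$,*
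$$\mathbb E_oT_V\le K\big(1+\|g_1-g_0\|_\infty\big).$$

*Proof.* Absorb $z$ into the measures $\mu_A$. Put $\|f\|=\|f\|_\infty+\operatorname{Lip}(f)$, where the Lipschitz constant refers to $\sigma\wedge1$. This norm is submultiplicative. Let $\|\cdot\|_*$ be the dual norm on measures. Wasserstein norms also refer to $\sigma\wedge1$, so that $\|\zeta\|_W\le2\|\zeta\|_*$ when $\zeta$ has mass zero.

*Step 1: division into stages.* Let $G_j=g_0+(j/m)(g_1-g_0)$ for $0\le j\le m$. Since $\|g_1-g_0\|\le1+3\|g_1-g_0\|_\infty$, we can choose $m\le K(1+\|g_1-g_0\|_\infty)$ so that
$$\|e^{G_j-G_{j-1}}-1\|\le1/10 .$$
Fix samples $y_j$ representing $e^{G_j}$, with $y_0=x_0$ and $y_m=x_1$. For nonempty $A\subseteq V$, let $j(A)$ be the first $j$ such that $A$ is retained at $y_j$. By coherence, $1\le j(A)\le m$, and $j(A)$ can only increase when $A$ shrinks.

*Step 2: within a stage, the priors have bounded variation.* Fix a nonempty $B\subseteq V$. Put $j=j(B)$, and let $\mathcal A$ be the family of nonempty $A\subseteq B$ with $j(A)=j$. In this step, multiply each $\mu_A$ by $e^{G_{j-1}}$, and put $f_+=e^{G_j-G_{j-1}}$. Then $\mu_B(1)\le0$, and $\mu_A(f_+)\ge0$ for $A\in\mathcal A$.

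If $\|f-1\|<1/3$, then $\log f$ is $\frac12$-Lipschitz, so some sample represents $fe^{G_{j-1}}$. For such $f$ and their positive multiples, coherence gives
$$A\subseteq A',\quad\mu_A(f)>0\quad\Rightarrow\quad\mu_{A'}(f)\ge0. \tag{5}$$

Since $\mu_B\neq0$ and $\mu_B(1)\le0$, there is $f_-$ with $\|f_--1\|\le1/10$ and $\mu_B(f_-)<-\|\mu_B\|_*/20$. Then $\mu_B$ is negative on the closed ball of radius $1/20$ about $f_-$. By (5), each $\mu_A$ with $A\in\mathcal A$ is nonpositive on that ball. Hence $\mu_A(f_-)\le-\|\mu_A\|_*/20$. Rescale these measures so that
$$\mu_A(f_-)=-1,\qquad\|\mu_A\|_*\le20 .$$
Since $\|f_+-f_-\|\le1/5$, the numbers $h_A=\mu_A(f_+)$ lie in $[0,3]$.

Let $A\subseteq A'$ belong to $\mathcal A$, and let $\|f\|\le1/100$. Put $s=h_A+\mu_A(f)\ge-1/5$ and $f_*=f_++f+sf_-$. Then $\mu_A(f_*)=0$, and
$$\left\|\frac{f_*}{1+s}-1\right\|\le\frac{0.11+0.1|s|}{1+s}<\frac13 .$$
For small $\epsilon>0$, (5) applies to $f_*-\epsilon f_-$. Letting $\epsilon\to0$ gives $\mu_{A'}(f_*)\ge0$, that is, $\mu_A(f)-\mu_{A'}(f)\le h_{A'}-h_A$. Consequently,
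$$\|\mu_{A'}-\mu_A\|_*\le100\,(h_{A'}-h_A).$$

The function $w=f_+-f_-/2$ is positive, with $\|w\|\le1$ and $\mu_A(w)=h_A+1/2$. Define $\nu_A=w\mu_A/(h_A+1/2)$. This signed measure has total mass one, and its positive part is concentrated on $A$. The bounds above give
$$\|\nu_A\|_*\le40,\qquad\|\nu_{A'}-\nu_A\|_*\le280\,(h_{A'}-h_A). \tag{6}$$

*Step 3: removal of the negative parts.* Let $\nu$ have mass one, with $\nu^+$ concentrated on a finite set $A$, and let $q$ be any probability. We claim that some probability $q'$ on $A$ satisfies
$$\|q'-q\|_W+\|\nu-q'\|_W\le\|\nu-q\|_W. \tag{7}$$
By Kantorovich–Rubinstein duality, some Markov kernel transports $q+\nu^-$ to $\nu^+$ at cost $\|\nu-q\|_W$. Let $q'$ be the image of $q$. The image of $\nu^-$ is then $\nu^+-q'$. The costs of these two parts are at least $\|q'-q\|_W$ and $\|\nu-q'\|_W$, which proves (7).

*Step 4: each stage is short.* Run the walk from $o$, and let $A_t=V\setminus\{Z_0,\dots,Z_t\}$. Let $t_j$ be the first time at which $A_t$ is empty or $j(A_t)\ge j$. Thus $t_1=0$ and $t_{m+1}=CT_V$.

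Condition on the walk up to $t_j$, and suppose that $t_j<t_{j+1}$. Apply Step 2 with $B=A_{t_j}$, and let $q_{t_j}$ be a point mass in $B$. For $t_j<t<t_{j+1}$, obtain a probability $q_t$ on $A_t$ from $q_{t-1}$ and $\nu_{A_t}$ by (7). At the last time $t=t_{j+1}$, put $q_t=q_{t-1}$.

Write $e_t=\|\nu_{A_t}-q_t\|_W$. For $t_j<t<t_{j+1}$,
$$\|q_t-q_{t-1}\|_W+e_t\le e_{t-1}+\|\nu_{A_t}-\nu_{A_{t-1}}\|_W .$$
Summing and using (6), we find that $\sum_t\|q_t-q_{t-1}\|_W\le K$ over the stage.

Let $\Psi_t=\int H(Z_t,b)\,dq_t(b)$, which lies in $[0,1]$. For $t_j\le t<t_{j+1}$, the measure $q_t$ gives no mass to $Z_t$. Hence the conditional mean of $\int H(Z_{t+1},b)\,dq_t(b)$, given the walk up to time $t$, is $\Psi_t-1/C$. By (F1), replacing $q_t$ by $q_{t+1}$ increases this integral by at most $\|q_{t+1}-q_t\|_W$. Summing over the stage and taking expectations gives
$$\mathbb E(t_{j+1}-t_j)/C\le1+K .$$
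Adding the $m$ stages proves the lemma. $\square$

**A full model.** Fix $\theta_0\in\Theta$. Let $\mathcal X$ be the set of functions $x:\Theta\to\mathbb R$ that are $\frac12$-Lipschitz for $\rho$ and vanish at $\theta_0$. It is compact in the uniform norm, so it carries a fully supported probability $\lambda_0$. For any fully supported finite measure $\lambda$ on $\mathcal X$, put
$$p_\theta(x)=\frac{e^{x(\theta)}}{\int e^{y(\theta)}\,d\lambda(y)}. \tag{8}$$
This model is $\rho$-Lipschitz. It is identifiable, because $\lambda$ has full support and $\mathcal X$ contains $0$ and separates points. With $n$ observations, it is full for $\sigma=n\rho/2$, and the sample $(x_1,\dots,x_n)$ represents $e^{x_1+\dots+x_n}$.

**Proof of Part (b).** We may assume $\Delta>0$. Choose two points at distance $\Delta$. Every point of $\Theta$ is at distance at least $\Delta/2$ from one of them. By (2), one of the two, say $\theta_*$, is such that $U=\{\theta:\rho(\theta,\theta_*)\ge\Delta/2\}$ satisfies
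$$\Gamma\le K\big(1+\Gamma(U,\rho)\big).$$

Take $\theta_0\in U$. For $3\le r\le\Delta/8$, put $\psi=\min\{\rho(\cdot,U)/4,\,r\}$. Use the model (8) with
$$\lambda=\delta_0+e^{-r/2}\delta_\psi+\epsilon\lambda_0,$$
where $\epsilon>0$ is so small that $\epsilon\int e^{y(\theta)}d\lambda_0(y)\le e^{-r/2}$ for all $\theta$. Then, for $\theta\in U$,
$$P_\theta(X\ne0)\le2e^{-r/2}<\tfrac12,\qquad P_{\theta_*}(X\ne\psi)\le2e^{-r/2}<\tfrac12 .$$
The Cauchy–Schwarz inequality, on $\{0\}$ and on its complement, gives $D(\theta_*,U)\ge r/4-2$.

Suppose that a coherent Bayesian TS of level $\alpha$ has resolution $t\le r/4-2$. It must retain every singleton of $U$ at $x=0$. It must also reject $U$, and hence its finite subsets, at $x=\psi$.

Let $S_0\subseteq U$ be finite and $\sigma=\rho/2$. Apply (F4) to $(S_0,\sqrt{\sigma\wedge1})$, and then (F3) to $u=v^2$. Lemma 3 with $V=S$, together with (F2), yields
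$$\gamma_2(S_0,\sqrt{\sigma\wedge1})^2\le K(1+r).$$
It follows that $\Gamma\le K_1r$ for a universal $K_1$.

Now set $r=\min\{\Delta/8,\ \Gamma/(2K_1)\}$. If $r\ge3$, the last inequality is false, so every resolution exceeds $r/4-2$. If $r<3$, this bound holds trivially. ∎

### D. Proof of Theorem 4

Assume (a). Apply the construction of Theorem 3(a) with the metric $n\rho$. The number $t$ of Lemma 1 is then $o(n)$, so the schemes are consistent.

Assume (b). Use the model (8) with $\lambda=\delta_0+\epsilon\lambda_0$, where $\epsilon$ is so small that $P_\theta(X\ne0)\le1/4$ for all $\theta$. Let $(\varphi^n)$ be the sequence provided by (b), and let $\Delta$ be the diameter of $\Theta$.

*Typical samples.* Let $m_\theta=\mathbb E_\theta X$, which is a function on $\Theta$. Since $\|x\|_\infty\le\Delta/2$ and $\int|p_\theta-p_{\theta'}|\,d\lambda\le2\rho(\theta,\theta')$,
$$\|m_\theta-m_{\theta'}\|_\infty\le\Delta\,\rho(\theta,\theta'). \tag{9}$$
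Fix $\eta>0$. Call a sample *typical for $\theta$* if at most half of its entries are nonzero and $\|\sum_ix_i-nm_\theta\|_\infty\le n\eta$. For such a sample, $\sum_ix_i$ is $\frac12$-Lipschitz for $\sigma=n\rho/2$. The elements of $\mathcal X$ are uniformly bounded and equicontinuous. Chebyshev's inequality, applied to the number of nonzero entries and on a finite net of $\Theta$, shows that the $P_\theta$-probability of being typical for $\theta$ tends to one, uniformly in $\theta$.

*A local bound.* Let $\mathbb B(\theta,r)$ denote a closed ball. We claim that
$$\Lambda_n:=\sup_\theta\Gamma\big(\mathbb B(\theta,1/n),\,n\rho\big)=o(n). \tag{10}$$
Otherwise, there are $\kappa>0$ and, along a subsequence, points $\theta_n\to\theta_\infty$ with $\Gamma(\mathbb B(\theta_n,1/n),n\rho)>\kappa n$. The point $\theta_\infty$ is not isolated. Choose $\theta_*$ with $0<r:=\rho(\theta_*,\theta_\infty)\le\eta$, and let $U=\mathbb B(\theta_\infty,r/2)$.

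For large $n$ in the subsequence, $U$ contains $\mathbb B(\theta_n,1/n)$. By consistency, $U$ is rejected at some sample that is typical for $\theta_*$. Let $g_0$ be the sum of its entries.

By (F2)–(F4), there are a finite $S\subseteq\mathbb B(\theta_n,1/n)$, a network on $S$ with $u\le\sigma\wedge1$, and a point $o\in S$ such that $\mathbb E_oT_S\ge\kappa n/K$. For a sample $\mathbf x$, let $V(\mathbf x)$ be the set of $b\in S$ such that $\{b\}$ is retained at $\mathbf x$ and $\mathbf x$ is typical for $b$.

For large $n$, the level condition gives $P_b(b\in V)\ge1/3$ for all $b\in S$. The likelihood ratio between $b$ and $\theta_n$, based on $n$ observations, is at most $e$. Hence $P_{\theta_n}(b\in V)\ge1/9$.

Draw $\mathbf x$ under $\theta_n$, independently of the walk. Given the walk, the last point of $S$ to be visited belongs to $V(\mathbf x)$ with probability at least $1/9$. Therefore some $\mathbf x$ has $V(\mathbf x)\ne\emptyset$ and
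$$\mathbb E_oT_{V(\mathbf x)}\ge\mathbb E_oT_S/9 .$$
Let $g_1$ be the sum of its entries. This sample is typical for a point of $U$, so (9) gives $\|g_1-g_0\|_\infty\le2n\eta(1+\Delta)$. Lemma 3 now yields
$$\kappa n\le K\big(1+n\eta(1+\Delta)\big).$$
For small $\eta$ and large $n$ this is false, which proves (10).

*From local to global.* By (1), each ball of radius $1/n$ is covered by at most $e^{K\Lambda_n}$ balls of radius $1/(2n)$. Hence
$$\log N(1/(2n))\le\log N(1/n)+K\Lambda_n .$$
Summing along large powers of two and using (10), we get $\log N(1/n)=o(n)$. By (2),
$$\Gamma(\Theta,n\rho)\le K\big(\log N(1/n)+\Lambda_n\big)=o(n),$$
which is (a).

The remaining assertions follow from (1) applied to $n\rho$:
$$\frac1K\log N(1/n)\le\Gamma(\Theta,n\rho)\le Kn\left(\int_0^{1/n}\sqrt{\frac{\log N(\varepsilon)}{\varepsilon}}\,d\varepsilon\right)^2 .\qquad∎$$

### E. Proof of Theorem 5

Multiply the parameter by $\sqrt{2c_1n}$, and keep the letter $\theta$ for the rescaled parameter. Let $L$ be the likelihood of the $n$ observations, and put
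$$w(\theta)=\big(1+|\theta|^2/(4d)\big)^{-d},\qquad f=wL .$$
Both $\log L+|\theta|^2/4$ and $\log w+|\theta|^2/4$ are convex. Hence at each $\theta$ there is a vector $v$ such that
$$f(\theta+y)\ge f(\theta)\,e^{v\cdot y-|y|^2/2}\qquad\text{for all }y. \tag{11}$$
The function $f$ is integrable and locally Lipschitz, and $v=\nabla\log f(\theta)$ wherever $f$ is differentiable.

*Step 1: two frequentist bounds.* We use the square-root likelihood ratio, in the manner of [22]. Let $\theta$ be the true value, and put
$$\psi(y)=\sqrt{f(\theta+y)/f(\theta)},\qquad J_r=\int_{|y|\ge r}\psi(y)\,dy .$$
Integrating (11) and its square root gives $\int f\ge f(\theta)$ and $\sup\psi\le J_0$. Therefore
$$\frac{\int f}{f(\theta)}\le J_0^2,\qquad\frac{\int_{|y|\ge r}f(\theta+y)\,dy}{\int f}\le J_0J_r. \tag{12}$$

Let $n_0$ be the least integer above $d/c_2$. We have $w(\theta+y)/w(\theta)\le2^d(1+|y|^2)^d$, and $(1+s/n)^n$ increases with $n$ for $s\ge0$. Thus (ii) gives, for $n\ge n_0$,
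$$\mathbb E_\theta\psi(y)\le2^{d/2}(1+|y|^2)^{d/2}\left(1+\frac{|y|^2}{2c_1n_0}\right)^{-c_2n_0}.$$
The right side has a finite integral $I$. With $\eta=(\alpha/I)^2$, Markov's inequality and (12) give
$$P_\theta\Big(f(\theta)<\eta\int f\Big)\le\alpha. \tag{13}$$
Also, $J_0J_r\to0$ in probability as $r\to\infty$, uniformly in $\theta$ and $n\ge n_0$.

*Step 2: a log-Lipschitz majorant that is linear in $f$.* Let $k(y)=e^{-|y|}$ and $\Lambda\ge\max\{2,\sqrt d\}$. Put
$$\epsilon=2e^{-\Lambda^2/4},\qquad g=f+\epsilon\,f*k .$$
Since $k(y)\ge e^{-1/2-|y|^2/2}$, (11) implies
$$f*k\ge e^{-1/2}\pi^{d/2}e^{|v|^2/4}f\ge e^{|v|^2/4}f .$$
Treating the cases $|v|\le\Lambda$ and $|v|>\Lambda$ separately, we obtain almost everywhere
$$|\nabla f|=|v|f\le\Lambda f+\Lambda e^{-\Lambda^2/4}\,f*k .$$
Moreover $|\nabla(f*k)|\le f*k$. Hence $|\nabla g|\le\Lambda g$, and $\log g$ is $\Lambda$-Lipschitz for every sample.

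*Step 3: the scheme.* Tile $\mathbb R^d$ by closed cubes $Q$ of diameter $1/\Lambda$. By Theorem 2 and (1), each cube has a monotone family $W^Q$ for the metric $\Lambda|\cdot|$. By scaling, its masses are bounded by a number $M_d$ depending only on $d$. Let $W_A=\sum_QW^Q_{A\cap Q}$, where the sum is over the cubes meeting $A$.

If $\log h$ is $\Lambda$-Lipschitz, then $W_A(h)$ is nondecreasing in $A$, and
$$\sup_Ah\le W_A(h)\le C_\Lambda\int_{\operatorname{dist}(y,A)\le1}h(y)\,dy,\qquad C_\Lambda=eM_d(\Lambda\sqrt d)^d. \tag{14}$$
The upper bound holds because the maximum of $h$ on a cube is at most $e$ times its average. In particular, $W_A*k\le C_\Lambda\int k$. Fix $\Lambda$, independently of $n$, so large that $\epsilon C_\Lambda\int k\le\eta/2$. Define
$$d\mu_A=w\,dW_A+w\,\big(\epsilon\,W_A*k-\eta\,\mathbb I_{A^c}\big)\,d\theta .$$
This measure is nonzero, nonnegative on $A$ and nonpositive on $A^c$. It is finite by (14), since $w$ is integrable and $\log w$ is $\Lambda$-Lipschitz. Reject $A$ when $\mu_A(L)<0$. By Fubini's theorem,
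$$\mu_A(L)=W_A(g)-\eta\int_{A^c}f .$$
This quantity is nondecreasing in $A$, so the scheme is Bayesian and coherent. If a hypothesis containing $\theta$ is rejected, then $f(\theta)\le W_A(g)<\eta\int f$. By (13), the scheme has level $\alpha$.

*Step 4: power.* Let $\operatorname{dist}(\theta,A)\ge r\ge4$, and normalize $f$ to have integral one. Let $m$ be its mass outside the ball of radius $r/2$ about $\theta$. Then $\int_{A^c}f\ge1-m$, and (14) gives
$$W_A(g)\le C_\Lambda\left(m+\epsilon m\int k+\epsilon\int_{|y|\ge r/4}k\right).$$
Thus $A$ is rejected once $r$ is large and $m$ is small, with thresholds independent of $n$, $\theta$ and $A$. By Step 1, $m\le J_0J_{r/2}$ tends to zero in probability, uniformly in $n$ and $\theta$. Undoing the rescaling completes the proof. ∎

### F. Proof of Theorem 6

Suppose that such a scheme exists. Since $D(\theta,\theta')=|\theta-\theta'|^2/8$, there is $R$ such that $\{\theta\}$ is retained with $P_{\theta'}$-probability at most $\alpha$ whenever $|\theta-\theta'|\ge R$.

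The function $F_A(x)=\mu_A(L_x)$ is the Gaussian convolution of a nonzero finite measure. It is therefore real-analytic and not identically zero, and its zeros form a null set.

*Point hypotheses.* The function $F_{\{\theta\}}(x)/p_\theta(x)$ is a constant minus a mixture of exponentials, so it is concave. Hence $S_\theta=\{F_{\{\theta\}}>0\}$ is open and convex. The level condition gives $P_\theta(S_\theta)\ge1-\alpha$.

If $S_\theta$ were unbounded, some $y\ne0$ would satisfy $S_\theta+sy\subseteq S_\theta$ for all $s>0$. Then $P_{\theta+sy}(S_\theta)\ge1-\alpha>\alpha$, which is impossible for large $s$. So $S_\theta$ is bounded.

A concave function that is positive somewhere has nonzero gradient at its zeros. It is also negative outside the closure of its positivity set. Since $d\ge2$, it follows that $\partial S_\theta$ is a connected analytic hypersurface, and $\{\theta\}$ is rejected outside $\overline{S_\theta}$.

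*Any two of these sets are nested or disjoint.* Suppose that $S=S_\theta$ and $S'=S_{\theta'}$ meet and that neither contains the other. Then $\partial S$ meets $S'$, because $S'$ is connected. It also meets the complement of $\overline{S'}$, because $\overline S$ is the convex hull of $\partial S$.

Let $F=F_{\{\theta,\theta'\}}$. Coherence gives $F\ge0$ on $S\cup S'$. Union consonance gives $F\le0$ outside $\overline S\cup\overline{S'}$. Let $m\ge0$ be the least order for which the $m$th normal derivative of $F$ is not identically zero on $\partial S$. Such an order exists by analyticity. This derivative is analytic on the connected hypersurface $\partial S$, so it is nonzero on a dense subset.

At a point of that subset inside $S'$, the function $F$ keeps its sign across $\partial S$, so $m$ is even. At a point of that subset outside $\overline{S'}$, it changes sign, so $m$ is odd. This is a contradiction.

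*Conclusion.* Choose points $\theta_0,\dots,\theta_\ell$ with $|\theta_0-\theta_\ell|\ge2R$, such that consecutive distributions have total variation distance less than $1-2\alpha$. Consecutive sets $S_{\theta_i}$ then intersect. Let $S_{\theta_j}$ be maximal among them under inclusion. Moving along the chain from $j$ and using the nesting property, we find that it contains all the others.

Hence $\{\theta_j\}$ is retained with probability at least $1-\alpha$ under both $\theta_0$ and $\theta_\ell$. One of these points is at distance at least $R$ from $\theta_j$, which contradicts the choice of $R$. ∎
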